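# A Square-Root Speedup: Tight Communication Bounds for Federated Reinforcement Learning across Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) showed that $N$ agents in arbitrarily different environments can find a common policy with $\|\nabla J(\theta)\|^2\le\epsilon$ from $O(\epsilon^{-3/2}/N)$ trajectories each. Their algorithms take $O(1/\epsilon)$ rounds, and every agent uploads a $d$-dimensional vector in every round. We determine how far this communication can be reduced. Under the same assumptions, in high dimension and for every $N\ge2$, the optimal total upload is

$$\Theta\big(d\cdot\min\{\sqrt N/\epsilon,\ \epsilon^{-3/2}\}\big)\ \text{bits}.$$

Moreover, $\Omega(1/\epsilon)$ rounds are necessary unless the upload is exponential in $\epsilon d$. Both lower bounds hold for arbitrary randomized algorithms, even if each agent knows its own environment exactly and the environments differ only in their initial states. One algorithm attains both bounds and keeps the linear speedup in trajectories.

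## 1 Introduction

In federated reinforcement learning (FRL), agents learn one policy by exchanging messages with a server. Early guarantees had an error term that grew with the differences between the environments (Jin et al., 2022). The momentum methods FedSVRPG-M and FedHAPG-M of Wang et al. (2024) removed this term. After $R$ rounds of $K$ local steps, they satisfy

$$\frac1R\sum_{r<R}\mathbb E\|\nabla J(\theta_r)\|^2=O\Big(\frac1{(NKR)^{2/3}}+\frac1R\Big)\tag{1}$$

at any level of heterogeneity.

The first term improves with more agents and more local work. The second improves with neither, and it leads each agent to upload on the order of $d/\epsilon$ numbers. Identical environments would need far less: one agent could solve the problem alone and upload the answer in $O(d\log(1/\epsilon))$ bits. This raises the following question:

> *How much communication does arbitrary heterogeneity force, and does each agent's share fall linearly with the number of agents?*

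We answer it up to constant factors. Write $N_\epsilon=\min\{N,1/\epsilon\}$.

- **A tight bound on bits.** Every algorithm uploads $\Omega(d\sqrt{N_\epsilon}/\epsilon)$ bits in total. For $N\le1/\epsilon$, the average agent uploads $\Omega(d/(\sqrt N\epsilon))$ bits, so the speedup in communication is only $\sqrt N$.
- **A tight bound on rounds.** No local computation improves the term $1/R$ in (1), unless the messages are exponentially long.
- **No restriction on the algorithm.** We make no span or zero-respecting assumption and prescribe no compressor.
- **A matching algorithm.** Both bounds are attained together, with $O(\epsilon^{-3/2}/N)$ expected trajectories per agent.

**Table 1.** Communication needed to reach $\mathbb E\|\nabla J\|^2\le\epsilon$ in high dimension.

| Result | Total upload | Rounds | Scope |
|---|---|---|---|
| Wang et al. (2024) | $O(Nd/\epsilon)$ reals | $O(1/\epsilon)$ | FRL |
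| Gorbunov et al. (2021) | $O(Nd+d\sqrt N/\epsilon)$ reals | – | smooth optimization |
| Patel et al. (2022) | – | $\Omega(1/\epsilon)$ | zero-respecting methods |
| Theorem 6.4 | $\Omega(d\sqrt{N_\epsilon}/\epsilon)$ bits | – | all algorithms |
| Theorem 6.5 | – | $\Omega(1/\epsilon)$ | all algorithms below $e^{c\epsilon d}$ bits |
| Theorem 6.6 | $O(d\sqrt{N_\epsilon}/\epsilon)$ bits | $O(1/\epsilon)$ | FRL |

## 2 Related Work

**Federated RL.** Labbi et al. (2026) analyze federated softmax policy gradient under heterogeneity. Salgia and Chi (2024) prove communication lower bounds for a class of Q-learning methods in a common tabular environment. Paczolay et al. (2026) prove sample lower bounds for single-agent policy optimization in a black-box model.

**Lower bounds for restricted methods.** Bounds for distributed non-convex optimization usually split the chain function of Carmon et al. (2020) among the agents (Patel et al., 2022; Huang et al., 2022; Gruntkowska et al., 2024), or modify it (Tyurin, 2025). They assume zero-respecting updates, and those on compression also prescribe the compressors. The last two works are the closest to ours. Under random sparsification, they show that the server must send about $d/\epsilon$ coordinates.

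**Lower bounds for arbitrary protocols.** Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) prove bounds of order $d$ and $Nd$, times a logarithm of the accuracy, for convex problems. Braverman et al. (2016) prove an $\Omega(Nd)$ bound for mean estimation. Dagan et al. (2019) prove $\Omega(d^2)$ bounds for linear-algebraic tasks. We know of no earlier bound of order $d/\epsilon$ for stationary points in this model, even for two agents.

**Borrowed techniques.** Babichenko et al. (2019) study the communication cost of discrete local search on a sum of private functions. Copying private data into auxiliary coordinates is a device from work on equilibria (Babichenko and Rubinstein, 2017, 2020). Lemma B.3 is an entropy argument of the kind used for index gadgets (Göös et al., 2017). Lemma B.4 applies reverse hypercontractivity (Borell, 1982) in the manner of Liu et al. (2020). The round bound adapts pointer chasing (Nisan and Wigderson, 1993).

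## 3 Preliminaries

An environment is a Markov decision process (MDP) with horizon $H$, discount $\gamma$ and rewards in $[0,R_{\max}]$. A policy $\pi_\theta$, with $\theta\in\mathbb R^d$, induces a trajectory law $p^{(i)}(\tau\mid\theta)$ in environment $i$. Its expected discounted return is $J_i(\theta)$. The estimator

$$g_i(\tau\mid\theta)=\sum_{t<H}\Big(\sum_{t\le h<H}\gamma^h\mathcal R^{(i)}(s_h,a_h)\Big)\nabla\log\pi_\theta(a_t\mid s_t)$$

has mean $\nabla J_i(\theta)$.

To estimate a gradient difference, draw $\bar\theta$ uniformly from the segment $[\theta',\theta]$ and $\tau\sim p^{(i)}(\cdot\mid\bar\theta)$. With $v=\theta-\theta'$, set

$$\Lambda_i(\theta,\theta')=\big(v^\top\nabla\log p^{(i)}(\tau\mid\bar\theta)\big)\,g_i(\tau\mid\bar\theta)+\nabla g_i(\tau\mid\bar\theta)\,v.$$

This is the Hessian-aided estimator of Shen et al. (2019). Given $\bar\theta$, its mean is $\nabla^2J_i(\bar\theta)v$. Its overall mean is therefore $\nabla J_i(\theta)-\nabla J_i(\theta')$.

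## 4 Problem Formulation

A *problem class* consists of a publicly known policy parametrization and a set of MDPs with common state and action spaces. An *instance* assigns one of these MDPs to each of the $N$ agents.

**Objective.** Let $J=\frac1N\sum_iJ_i$. An algorithm is *$\epsilon$-accurate* if the server's output satisfies $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$ on every instance.

**Communication.** All parties share randomness. In each round the server broadcasts anything it likes, free of charge. Each agent then uploads a binary string from a prefix-free set specified by the server. That set may consist of the empty string alone. We write $B$ for the worst-case total number of uploaded bits and $R$ for the worst-case number of rounds.

In the lower bounds, each agent knows its own MDP exactly and has unlimited computation. This covers any number of trajectories and local steps.

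## 5 Algorithm

Algorithm 1 shows that the lower bounds are tight. It combines known tools: normalized and nested variance reduction (Fang et al., 2018; Zhou et al., 2018), random rounding (Alistarh et al., 2017), and compression of differences (Mishchenko et al., 2019; Gorbunov et al., 2021; Tyurin and Richtárik, 2023).

Let $\mathcal Q_a(x)$ round each coordinate of $x$, randomly and without bias, to an adjacent multiple of $a/\sqrt d$. Then $\|\mathcal Q_a(x)-x\|\le a$. Writing the resulting integers in signed unary takes at most

$$3d+d\|x\|/a\quad\text{bits}.\tag{2}$$

**Algorithm 1.** Given an integer $p_0\ge1$, set

$$n=\min\{N,p_0^2\},\qquad q=\lceil\sqrt n\rceil,\qquad \ell=\lceil p_0/q\rceil,\qquad p=q\ell,\qquad R=2p^2.$$

For $r=0,\dots,R-1$, form $u_r$ by the first rule that applies.

1. If $p\mid r$, draw a uniformly random committee of $n$ agents. Each member sets $v_i$ to the mean of $\ell^2$ samples of $g_i(\cdot\mid\theta_r)$ and uploads $\hat v_i=\mathcal Q_{1/\ell}(v_i)$. Let $u_r$ be the mean of the $\hat v_i$.
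2. If $q\mid r$, each member adds to $v_i$ the mean of $\ell$ samples of $\Lambda_i(\theta_r,\theta_{r-q})$. It uploads $\mathcal Q_{1/\ell}(v_i-\hat v_i)$, which is added to $\hat v_i$. Let $u_r$ be the mean of the $\hat v_i$.
3. Otherwise, draw $q$ agents independently and uniformly. Each uploads $\mathcal Q_{1/p}(\Lambda_i(\theta_r,\theta_{r-1}))$. Let $u_r$ be $u_{r-1}$ plus the mean of these uploads.

Then set $\theta_{r+1}=\theta_r+u_r/(p\|u_r\|)$, with no move if $u_r=0$. At the end, output $\theta_{\hat r}$, where $\hat r$ is uniform among the $R/2$ rounds with the smallest $\|u_r\|$.

## 6 Complexity Analysis

We use the three assumptions of Wang et al. (2024). Each is required for all agents, states, actions and parameters.

**Assumption 6.1.** $\|\nabla\log\pi_\theta(a\mid s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a\mid s)\|\le M$.

**Assumption 6.2.** $\mathbb E\|g_i(\tau\mid\theta)-\nabla J_i(\theta)\|^2\le\sigma^2$.

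**Assumption 6.3.** For $\tau\sim p^{(i)}(\cdot\mid\theta)$, the weight $p^{(i)}(\tau\mid\theta')/p^{(i)}(\tau\mid\theta)$ has variance at most $W$.

Call a problem class *elementary* if:

- it has finitely many states, actions $\{0,1\}$, horizon $H=1$ and reward $\mathcal R(s,a)=a$;
- its MDPs differ only in their deterministic initial state;
- Assumptions 6.1–6.3 hold with $G=M=\sigma=W=1$.

There are absolute constants $c,C>0$ for which the next two theorems hold.

**Theorem 6.4 (Bits).** *Let $N\ge2$, $0<\epsilon\le c$ and $d\ge C\ln(1/\epsilon)/(\epsilon\sqrt{N_\epsilon})$. There is an elementary class on which every $\epsilon$-accurate algorithm has*

$$B\ge c\,d\sqrt{N_\epsilon}/\epsilon.$$

**Theorem 6.5 (Rounds).** *Let $N\ge2$, $0<\epsilon\le c$ and $d\ge C\ln(1/\epsilon)/\epsilon$. There is an elementary class on which every $\epsilon$-accurate algorithm has*

$$R\ge c/\epsilon\qquad\text{or}\qquad B\ge e^{c\epsilon d}.$$

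**Theorem 6.6 (Algorithm 1).** *Let Assumption 6.1 hold and $0<\epsilon\le1$. For a suitable $p_0=\Theta(\epsilon^{-1/2})$, Algorithm 1 is $\epsilon$-accurate, with*

$$B=O(d\sqrt{N_\epsilon}/\epsilon),\qquad R=O(1/\epsilon).$$

*Each agent samples $O(\epsilon^{-3/2}/N)$ trajectories in expectation. The constants depend only on $G,M,H,R_{\max}$.*

**Comparison with prior work in FRL.** FedSVRPG-M and FedHAPG-M use the optimal order of rounds. Counting a constant number of bits per coordinate, their upload exceeds the optimum by a factor of order $N/\sqrt{N_\epsilon}$. For a fixed number of agents, neither cost can be improved.

**Comparison with prior work in FL optimization.** Our hard returns are $1$-smooth functions with values in $[0,1]$, so both lower bounds apply to distributed smooth non-convex optimization. For $N\le1/\epsilon$, the $d\sqrt N/\epsilon$ upload of MARINA (Gorbunov et al., 2021) is thus optimal among all protocols, up to the bits used per coordinate.

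**Challenges.** The proof of Theorem 6.4 has three obstacles.

First, a stationary point can be described in $O(d\log(1/\epsilon))$ bits, so counting possible outputs gives too little. We encode $T\asymp1/(\epsilon\sqrt{N_\epsilon})$ search problems whose answers are short. Finding an answer requires a key of $\Theta(d)$ bits, and all $T$ keys take turns in one block of coordinates.

Second, the bound must grow with $N$. We give half of the agents noisy copies of each key, with correlation about $N_\epsilon^{-1/2}$. The average return sees the key clearly. A protocol needs $\Omega(N_\epsilon d)$ bits per key to learn a constant fraction of it.

Third, returns are bounded on all of $\mathbb R^d$. We cannot add the usual confining quadratic, and a flat region would provide stationary points for free. Our objective is therefore periodic, and all its near-stationary points reveal the answers, including minima and saddles.

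## 7 Conclusion

Under the assumptions of Wang et al. (2024), arbitrary heterogeneity costs $\Theta(1/\epsilon)$ rounds and $\Theta(d\sqrt{N_\epsilon}/\epsilon)$ uploaded bits.

The lower bounds use high dimension, a very large state space and a constructed policy class. They do not cover tabular or log-linear policies. The upper bound does not charge for broadcasts, and we do not claim that its trajectory count is optimal.

## References

- Alistarh, Grubic, Li, Tomioka, Vojnovic. QSGD. NeurIPS, 2017.
- Babichenko, Dobzinski, Nisan. The communication complexity of local search. STOC, 2019.
- Babichenko, Rubinstein. Communication complexity of approximate Nash equilibria. STOC, 2017.
- Babichenko, Rubinstein. Communication complexity of Nash equilibrium in potential games. FOCS, 2020.
- Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.
- Braverman, Garg, Ma, Nguyen, Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
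- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- Dagan, Kur, Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- Fang, Li, Lin, Zhang. SPIDER. NeurIPS, 2018.
- Göös, Pitassi, Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- Gorbunov, Burlachenko, Li, Richtárik. MARINA. ICML, 2021.
- Gruntkowska, Tyurin, Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. arXiv:2402.06412, 2024.
- Huang, Chen, Yin, Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
- Jin, Peng, Yang, Wang, Zhang. Federated reinforcement learning with environment heterogeneity. AISTATS, 2022.
- Kalyanasundaram, Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.
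- Korhonen, Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
- Labbi, Mangold, Tiapkin, Moulines. On global convergence rates for federated softmax policy gradient under heterogeneous environments. AISTATS, 2026.
- Liu, van Handel, Verdú. Second-order converses via reverse hypercontractivity. Math. Stat. Learn., 2020.
- Mishchenko, Gorbunov, Takáč, Richtárik. Distributed learning with compressed gradient differences. arXiv, 2019.
- Nisan, Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- Paczolay, Papini, Metelli, Harmati, Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
- Patel, Wang, Woodworth, Bullins, Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
- Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci., 1992.
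- Salgia, Chi. The sample-communication complexity trade-off in federated Q-learning. NeurIPS, 2024.
- Shen, Ribeiro, Hassani, Qian, Mi. Hessian aided policy gradient. ICML, 2019.
- Tsitsiklis, Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
- Tyurin, Richtárik. DASHA. ICLR, 2023.
- Wang, He, Zhang, Miao, Anderson. Momentum for the win: collaborative federated reinforcement learning across heterogeneous environments. ICML, 2024.
- Zhou, Xu, Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

## Appendix A: Notation

In Appendices A–D, $c$ and $C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats. Scalar functions act on vectors coordinatewise, and so do products of vectors.

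Our variables come in blocks. On a block of length $k$ we use

$$\langle x,x'\rangle=\frac1k\sum_jx_jx'_j,\qquad |x|^2=\langle x,x\rangle.$$

The squared norm $\|\cdot\|^2$ of a point is the sum of $|\cdot|^2$ over its blocks. Gradients and Hessians refer to this inner product, which becomes the standard one after rescaling coordinates. For example, $\frac1k\sum_jf_j(x_j)$ has gradient $(f_j'(x_j))_j$, and its Hessian has norm at most $\max_j\|f''_j\|_\infty$.

A smooth function is *tame* if its value, gradient and Hessian are bounded by absolute constants. Tameness is preserved by sums and products of boundedly many terms, and by composition with a fixed smooth function.

For an interval $I=[a,a']$, fix a smooth function $\psi_I$ that equals $0$ on $(-\infty,a]$, equals $1$ on $[a',\infty)$, and has positive derivative on $(a,a')$.

## Appendix B: Useful Lemmas and Inequalities

We use one external theorem.

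**Proposition B.1** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). *Two players hold subsets of $[n]$ with at most one common element. Deciding whether the sets intersect, with shared randomness and error at most $1/3$, requires $\Omega(n)$ bits.*

Let $V$ be a multiple of $3$. A *random crossing pair* $(S^1,S^2)$ is uniform among the pairs of $(V/3)$-element subsets of $[V]$ that have exactly one common element $h$.

**Lemma B.2 (Hidden element).** *Two players hold the two sets of a random crossing pair and share randomness. After they exchange at most $B$ bits, one of them forms a list of at most $\ell$ elements. The list contains $h$ with probability at most $C_0\ell(B+\ln V)/V$.*

*Proof.* Let $p>0$ be this probability, and take an input of Proposition B.1 with $n=V/3$. The players pad their sets to size $V/3$, using the second and the last third of $[V]$ respectively. They apply a shared random permutation and run the protocol. They then test whether a random element of the list lies in both sets, using $O(\ln V)$ bits.

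Disjoint inputs never pass the test. Intersecting inputs become a random crossing pair and pass with probability at least $p/\ell$. Hence $\lceil2\ell/p\rceil$ independent repetitions decide the problem with error at most $e^{-2}$. Proposition B.1 gives $(\ell/p)(B+\ln V)\ge cV$. ∎

For the next lemma, fix a deterministic protocol with at most $B$ bits. Let $\Pi$ be its transcript, or its first $j$ messages for a fixed $j$. One player holds a table $Y:\mathcal D\to[V]$, and $\omega$ denotes all other data.

Let $X$ be the set of tables with which that player, given its other data, would have sent its messages in $\Pi$. Let $\nu_a$ be the law of $Y(a)$ when $Y$ is uniform on $X$, and put

$$\Xi=\sum_{a\in\mathcal D}\mathrm{KL}(\nu_a\,\|\,\mathrm{unif}).$$

These objects depend only on the holder's other data and on the transcript up to the holder's last message.

**Lemma B.3 (Planting an entry).** *Let $a\in\mathcal D$ and $h\in[V]$ be functions of $\omega$. Let $\mathbb P$ and $\mathbb P'$ give $\omega$ the same law. Given $\omega$, let $Y$ be uniform under $\mathbb P'$, and uniform subject to $Y(a)=h$ under $\mathbb P$. Then, for every $s>0$,*

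$$\mathbb P(\omega,\Pi)=V\nu_a(h)\,\mathbb P'(\omega,\Pi),\qquad \mathbb P'(\Xi>B+s)\le e^{-s}.$$

*Proof.* Fix $\omega$. A given string is the transcript exactly when the other players' messages agree with it and $Y\in X$. The first condition does not involve $Y$. The second has probability $x=|X|/V^{|\mathcal D|}$ under $\mathbb P'$, and probability $V\nu_a(h)x$ under $\mathbb P$. This proves the identity.

Subadditivity of entropy gives $\Xi\le\ln(1/x)$. So each transcript with $\Xi>B+s$ has conditional $\mathbb P'$-probability below $e^{-B-s}$. There are at most $2^B$ transcripts. ∎

**Lemma B.4 (Noisy copies).** *Let $\mu\in\{\pm1\}^D$ have any law, and let $0<b\le1$. Given $\mu$, player $i$ receives $z_i\in\{\pm1\}^D$, where all $z_{ij}$ are independent with mean $b\mu_j$. For any number of players and any $\kappa\in(0,1]$, the transcript of a deterministic protocol with at most $B$ bits satisfies*

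$$\mathsf I(\mu;\Pi)\le\kappa^2D+64(b/\kappa)^2B.$$

*Proof.* Put $r=b/\kappa$. If $r\ge1/8$, use $\mathsf I(\mu;\Pi)\le B$. Otherwise let $p=1-20r^2>1/2$.

Fix $\mu$. Draw independent signs $\zeta_j$ with mean $\kappa\mu_j$, and then independent signs $z_j$ with mean $r\zeta_j$. The vector $z$ has the law of one player's input. We claim that every $f\ge0$ satisfies

$$\exp\big(\mathbb E_\zeta\ln\mathbb E[f(z)\mid\zeta]\big)\ge\big(\mathbb Ef(z)^p\big)^{1/p}.\tag{3}$$

Let $D=1$, and normalize $\mathbb Ef=1$. Then $f=1+a(z-b\mu)$ with $|a|\le8/7$, so $0\le f\le3$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the logarithm of the left side is at least $-a^2r^2$. On $[0,3]$, Taylor's theorem gives

$$x^p\le1+p(x-1)-p(1-p)(x-1)^2/18.$$

The logarithm of the right side is therefore at most $-(1-p)a^2(1-b^2)/18\le-a^2r^2$.

For larger $D$, use induction. The geometric mean is homogeneous and superadditive. Hence the geometric mean of $\mathbb E[f\mid\zeta]$ over $\zeta_2,\dots,\zeta_D$ is at least $\mathbb E[\,\|f(z_1,\cdot)\|_p\mid\zeta_1]$. Applying the case $D=1$ to $z_1\mapsto\|f(z_1,\cdot)\|_p$ proves (3).

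Let $\mathbb P_\mu$ be the law of the transcript given $\mu$. Let $\mathbb Q_\zeta$ be its law when all players instead receive independent signs with means $r\zeta_j$. The inputs that produce a transcript $\varpi$ form a product set $\prod_iX_i$. Apply (3) to each indicator $\mathbf 1_{X_i}$ and add the logarithms:

$$\mathbb E_\zeta\ln\mathbb Q_\zeta(\varpi)\ge p^{-1}\ln\mathbb P_\mu(\varpi).$$

Let $\mathbb Q=2^{-D}\sum_\zeta\mathbb Q_\zeta$, which does not depend on $\mu$. The law of $\zeta$ has divergence at most $\kappa^2D$ from the uniform law. Jensen's inequality thus gives $\ln\mathbb Q(\varpi)\ge p^{-1}\ln\mathbb P_\mu(\varpi)-\kappa^2D$. Consequently

$$\mathsf I(\mu;\Pi)\le\mathbb E\ln\frac{\mathbb P_\mu(\Pi)}{\mathbb Q(\Pi)}\le\kappa^2D+(p^{-1}-1)\mathsf H(\Pi\mid\mu)\le\kappa^2D+40r^2B.\qquad∎$$

## Appendix C: The Hard Instances

Split the agents into team 1, of size $N_1=\lfloor N/2\rfloor$, and team 2, of size $N_2=N-N_1$. For each stage $t\in[T]$, all members of team $a$ know a set $S^a_t\subseteq[V]$. The *answer* $h_t$ is the unique common element of $S^1_t$ and $S^2_t$.

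A point $\vartheta$ has three blocks of length $k$ for each stage: a *record* $x_t$ and two *registers* $y^1_t,y^2_t$. For Theorem 6.4 it also has one *workspace* block $\xi$ of length $m$.

### C.1 Records

Let $k=\lceil C\ln V\rceil$. For $v\in[V]$, choose phases $\phi_v\in\mathbb R^k$ and signs $e_v\in\{\pm1\}^k$ such that, for $v\ne v'$ and $l=1,2$,

$$\Big|\frac1k\sum_j\exp\big(\mathrm il(\phi_{vj}-\phi_{v'j})\big)\Big|\le10^{-6},\qquad|\langle e_v,e_{v'}\rangle|\le10^{-6}.\tag{4}$$

Independent uniform choices work, by Hoeffding's inequality and a union bound. Define

$$c_v(x)=\frac1k\sum_j\cos(x_j-\phi_{vj}),\qquad\tilde c_v(x)=\frac1k\sum_j\cos2(x_j-\phi_{vj}),$$

$$P_v^\pm=\tilde c_v\pm5c_v,\qquad P_v=\max\{P^+_v,P_v^-\},\qquad\mathcal L(x)=\{v:P_v(x)\ge0.1\}.$$

**Lemma C.1.** *For every $x$, the list $\mathcal L(x)$ has at most $L_0=10^4$ elements.*

*Proof.* Each $v\in\mathcal L(x)$ has $|c_v(x)|\ge1/60$ or $\tilde c_v(x)\ge1/60$. Suppose $n$ indices satisfy the first inequality. Add the unit vectors $\exp(\mathrm i\phi_v)\in\mathbb C^k$ with the signs of $c_v(x)$, and take the inner product with $\exp(\mathrm ix)$. By (4) and Cauchy–Schwarz,

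$$(n/60)^2\le n+10^{-6}n^2.$$

So $n<5000$. The same argument with doubled phases handles the second inequality. ∎

For an interval $I$, the function $1-(1-\psi_I(P_v^+))(1-\psi_I(P_v^-))$ is $0$ when $P_v\le\min I$ and is $1$ when $P_v\ge\max I$. Call it $\chi_v$ for $I=[0.15,0.2]$, and $\alpha_v$ for $I=[1/2,3/4]$. With $\psi=\psi_{[0.3,1]}$, also set

$$\varphi_v=\psi(P_v^+)-\psi(P_v^-).$$

All three functions are tame, and they vanish near $x$ unless $v\in\mathcal L(x)$.

The minus sign in $\varphi_v$ ensures that its gradient never opposes that of $c_v$. Indeed, with $\delta_j=x_j-\phi_{vj}$, we have $(\nabla c_v)_j=-\sin\delta_j$ and $(\nabla\tilde c_v)_j=4\cos\delta_j\,(\nabla c_v)_j$. Therefore

$$(\nabla\varphi_v)_j=\beta_j(\nabla c_v)_j,\qquad \beta_j=\psi'(P_v^+)(5+4\cos\delta_j)+\psi'(P_v^-)(5-4\cos\delta_j)\ge\psi'(P_v)\ge0.\tag{5}$$

Also,

$$|\nabla c_v|^2=(1-\tilde c_v)/2\ge(1-P_v)/2.\tag{6}$$

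### C.2 Registers and selectors

The register $y^a_t$ is meant to store which entries of $\mathcal L(x_t)$ belong to $S^a_t$. Set

$$Z^a_t(x)=\frac1{L_0}\sum_{v\in S^a_t}\chi_v(x)e_v\in[-1,1]^k,\qquad U^a_t=\frac1k\sum_j\cos\big(y^a_{tj}-Z^a_{tj}(x_t)\big).$$

Each coordinate of $Z^a_t$ is tame, by Lemma C.1. Hence $Z^a_t$ has bounded derivative and $U^a_t$ is tame.

Fix a smooth function $\operatorname{saw}$ of period $\pi$ that equals the identity on $[-1,1]$. It satisfies

$$|\operatorname{saw}(y)-z|\le C|\sin(y-z)|\qquad(y\in\mathbb R,\ z\in[-1,1]).\tag{7}$$

The following functions involve no private data:

$$\iota_{tv}=\prod_{a=1,2}\psi_{[1/3,2/3]}\big(L_0\langle e_v,\operatorname{saw}(y^a_t)\rangle\big),\qquad\Phi_t=\sum_v\iota_{tv}\varphi_v(x_t),\qquad A_t=\sum_v\iota_{tv}\alpha_v(x_t),$$

$$E_t=\sum_{s<t}(1-A_s)^2+A_t^2,\qquad w_t=1-\psi_{[0.1,0.2]}(E_t).$$

The functions $\Phi_t$ and $A_t$ are tame and depend only on the blocks of stage $t$.

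The *selector* $w_t$ picks out the first unfinished stage. For $s<t$ we have $E_s+E_t\ge A_s^2+(1-A_s)^2\ge1/2$. So near any point at most one selector is nonzero.

Each selector is tame. Indeed, the $A_s$ depend on disjoint blocks, which gives $\|\nabla E_t\|\le C\sqrt{E_t}$ and $\|\nabla^2E_t\|\le C$. Moreover, $w_t$ vanishes where $E_t\ge0.2$.

### C.3 Guides

A *guide* $\Gamma_t$ moves the record $x_t$ toward the answer. We use two kinds.

**Key guides.** Fix a code $\mathcal C\subseteq\{\pm1\}^m$ with $|\mathcal C|\ge e^{m/8}$ in which distinct words have inner product at most $1/2$. Greedy selection and Hoeffding's inequality provide one.

Agent $i$ of team 1 holds $z_{it}\in\{\pm1\}^m$, and team 2 holds a table $Y_t:\mathcal C\to[V]$. For a parameter $b\in(0,1]$, put $\bar z_t=\frac1{N_1b}\sum_iz_{it}$ and

$$\Gamma_t=\frac{\lambda_0}m\sum_j(\cos\xi_j+\bar z_{tj}\sin\xi_j)+\sum_{\mu\in\mathcal C}\psi_{[0.8,0.9]}\big(\langle\mu,\sin2\xi\rangle\big)\,c_{Y_t(\mu)}(x_t).\tag{8}$$

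Distinct words satisfy $\langle\mu+\mu',\sin2\xi\rangle\le1+\langle\mu,\mu'\rangle<1.6$. So the second sum has at most one nonzero term near any point, and it is tame.

The data are *valid* if for every $t$ there is a key $\mu_t\in\mathcal C$ with $|\bar z_t-\mu_t|\le1/8$ and $Y_t(\mu_t)=h_t$.

**Pointer guides.** Here $b=1$ and there is no workspace, so $m=0$. The table $Y_t:[V]\to[V]$ is held by team 1 for odd $t$ and by team 2 for even $t$. Put $h_0=1$ and

$$\Gamma_1=c_{Y_1(h_0)}(x_1),\qquad\Gamma_t=\sum_v\iota_{t-1,v}\,\alpha_v(x_{t-1})\,c_{Y_t(v)}(x_t)\quad(t\ge2).$$

These functions are tame. The data are *valid* if $Y_t(h_{t-1})=h_t$ for every $t$.

For either kind of guide, the objective is

$$F=\lambda_2\sum_t(U^1_t+U^2_t)+\lambda_1\sum_t\Phi_t+\sum_tw_t\Gamma_t.\tag{9}$$

**Lemma C.2 (Stationary points reveal the answers).** *There are absolute constants $\lambda_0,\lambda_1,\lambda_2\ge1$ and $\delta_*\in(0,1]$ such that, for valid data, $\|\nabla F(\vartheta)\|\le\delta_*$ implies $h_t\in\mathcal L(x_t)$ for every $t$.*

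*Proof.* We choose the constants in the order $\lambda_0,\lambda_1,\lambda_2,\delta_*$. Take $\lambda_0=8(1+C')$, where $C'$ bounds the gradient of the second sum in (8). For valid data, the value and gradient of each $\Gamma_t$ are then bounded by absolute constants. So is the gradient of $\sum_tw_t\Gamma_t$.

*Step 1: the registers are correct.* The gradient of $F$ in $y^a_t$ equals $-\lambda_2\sin(y^a_t-Z^a_t(x_t))$ plus a vector of norm at most $C\lambda_1$. By (7), taking $\lambda_2/\lambda_1$ large gives

$$|\operatorname{saw}(y^a_t)-Z^a_t(x_t)|\le1/(10L_0)\qquad\text{for all }t,a.$$

If $P_v(x_t)\ge0.2$, then $\chi_v(x_t)=1$. By (4) and Lemma C.1, $L_0\langle e_v,\operatorname{saw}(y^a_t)\rangle$ is then within $0.11$ of $\mathbf 1[v\in S^a_t]$. Hence $\iota_{tv}=\mathbf 1[v=h_t]$ near $\vartheta$. If instead $P_v(x_t)<0.2$, then $\varphi_v$ and $\alpha_v$ vanish near $x_t$.

Thus, on a neighborhood of $\vartheta$,

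$$\Phi_t=\varphi_{h_t}(x_t),\qquad\iota_{tv}\alpha_v(x_t)=\mathbf 1[v=h_t]\,\alpha_{h_t}(x_t).\tag{10}$$

On this neighborhood, $\bar F=\lambda_1\sum_t\Phi_t+\sum_tw_t\Gamma_t$ does not depend on the registers. Since $U^a_t$ is a function of $y^a_t-Z^a_t(x_t)$, the chain rule gives

$$\nabla_{x_t}\bar F=\nabla_{x_t}F+\sum_a(DZ^a_t)^*\nabla_{y^a_t}F.$$

For small enough $\delta_*$, it follows that

$$|\nabla_{x_t}\bar F|\le C\delta_*<1/\sqrt8\qquad\text{for every }t.\tag{11}$$

*Step 2: no stage is unfinished.* Suppose that $t$ is the first stage with $P_{h_t}(x_t)<3/4$, and write $h=h_t$. By (6), $|\nabla c_h(x_t)|\ge1/\sqrt8$.

If $P_h(x_t)\ge1/2$, then (5) and (10) give

$$|\nabla_{x_t}\bar F|\ge\frac{\lambda_1}{\sqrt8}\min_{[1/2,3/4]}\psi'-C.$$

For large $\lambda_1$ this contradicts (11).

If $P_h(x_t)<1/2$, then (10) gives $A_s=1$ for $s<t$ and $A_t=0$. So $E_t=0$. Near $\vartheta$, therefore, $w_t=1$ and all other selectors vanish. We claim that

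$$\nabla_{x_t}\Gamma_t=\nabla c_h(x_t).$$

For pointer guides this follows from (10) and validity. For key guides, $|\nabla_\xi\Gamma_t|=|\nabla_\xi F|\le1$, so the choice of $\lambda_0$ gives $|\bar z_t\cos\xi-\sin\xi|\le1/8$. By validity,

$$1-\langle\mu_t,\sin2\xi\rangle=|\mu_t\cos\xi-\sin\xi|^2\le1/16.$$

The second sum in (8) therefore equals $c_h(x_t)$ near $\vartheta$, which proves the claim.

Now (5) gives $(\nabla_{x_t}\bar F)_j=(1+\lambda_1\beta_j)(\nabla c_h)_j$ with $\beta_j\ge0$. This again contradicts (11). Hence $P_{h_t}(x_t)\ge3/4$ for every $t$. ∎

### C.4 From functions to environments

We now write $F=\frac1N\sum_if_i$, where $f_i$ uses only the data of agent $i$.

Team 1 takes the terms $\lambda_2U^1_t$ and its part of each $w_t\Gamma_t$. For pointer guides, that part consists of the odd stages. For key guides, it is $w_t$ times the first sum in (8), in which agent $i$ replaces $\bar z_t$ by $z_{it}/b$. Team 2 takes all remaining terms of (9). Members of team $a$ multiply their terms by $N/N_a\le3$.

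The terms $U^a_t$ and $\Phi_t$ of different stages use disjoint blocks, and locally at most one selector is nonzero. So for all data, valid or not,

$$|f_i|\le C_1(T+1/b),\qquad\|\nabla f_i\|\le C_1(\sqrt T+1/b),\qquad\|\nabla^2f_i\|\le C_1/b.\tag{12}$$

Put $c_*=(\delta_*/(160C_1))^2$.

**Lemma C.3 (Reduction).** *Suppose that $2\epsilon/c_*\le b^2\le1$, $T=\lfloor c_*b/\epsilon\rfloor$ and $3Tk+m\le d$. There is an elementary class with the following property.*

*For any distribution of data, an $\epsilon$-accurate algorithm yields a deterministic protocol with no more bits or rounds. Its transcript determines lists $\mathcal L_1,\dots,\mathcal L_T$ of size at most $L_0$ such that*

$$\mathbb P(h_t\in\mathcal L_t\text{ for all }t)\ge0.99-\mathbb P(\text{the data are invalid}).$$

*Proof.* Create one state $s$ for each possible team label and private data of an agent, and let $f_s$ be the corresponding function. Each agent starts in its own state. Identify the space of blocks isometrically with a coordinate subspace of $\mathbb R^d$, and ignore the other coordinates. Define

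$$\pi_\theta(1\mid s)=\frac12+\frac{f_s(\sqrt{bT}\,\theta)}{16C_1T}.$$

The hypotheses imply $bT\ge1$. By (12), the value, gradient and Hessian of the second term are all bounded by $1/8$. Both action probabilities thus lie in $[3/8,5/8]$, and

$$\|\nabla\log\pi_\theta\|\le1/3,\qquad\|\nabla^2\log\pi_\theta\|\le4/9,\qquad\|g_i\|\le1/3.$$

All importance weights lie in $[3/5,5/3]$. So the class is elementary.

Since $J_i(\theta)=\pi_\theta(1\mid s_i)$, we have

$$\|\nabla J(\theta)\|^2=\frac b{256C_1^2T}\,\big\|\nabla F(\sqrt{bT}\,\theta)\big\|^2.$$

By Markov's inequality, $\|\nabla J(\hat\theta)\|^2\le100\epsilon$ with probability at least $0.99$. In that case $\vartheta=\sqrt{bT}\,\hat\theta$ satisfies $\|\nabla F(\vartheta)\|\le\delta_*$. Take $\mathcal L_t=\mathcal L(x_t)$ and apply Lemma C.2.

Finally, fix all randomness of the algorithm, including that used to sample trajectories, at a value that preserves the average success probability. ∎

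## Appendix D: The Lower Bounds

### D.1 Proof of Theorem 6.4

**Parameters.** Use key guides with

$$b=\min\Big\{1,\max\big\{20/\sqrt{N_1},\ \sqrt{2\epsilon/c_*}\big\}\Big\},\qquad T=\lfloor c_*b/\epsilon\rfloor,\qquad m=\lfloor d/2\rfloor.$$

Then $b\asymp N_\epsilon^{-1/2}$ and $Tm/b^2\asymp d\sqrt{N_\epsilon}/\epsilon$. We may assume $B\le Tm/b^2$, since otherwise we are done.

Choose $V=3\lceil CTm/b^2\rceil$ large enough that $C_0L_0(B+\ln V)/V\le0.1$. Then $k=O(\ln(d/\epsilon))$. If the constant in the hypothesis on $d$ is large enough, we have

$$3Tk+m\le d,\qquad Te^{-m}\le0.01,\qquad\ln\big(6V^2(B+\ln(10V))\big)\le m/32.\tag{13}$$

**Distribution.** Independently for each stage, draw:

- a random crossing pair $(S^1_t,S^2_t)$;
- an independent uniform key $\mu_t\in\mathcal C$;
- a table $Y_t$ that is uniform subject to $Y_t(\mu_t)=h_t$;
- given all these, independent signs $z_{itj}$ with mean $b\mu_{tj}$.

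If $b=1$, then $\bar z_t=\mu_t$. Otherwise, given $\mu_t$, the coordinates of $\bar z_t-\mu_t$ are independent, centered and subgaussian with variance proxy $1/(N_1b^2)\le1/400$. Each such coordinate $X$ satisfies $\mathbb E\exp(100X^2)\le\sqrt2$. Hence

$$\mathbb P(|\bar z_t-\mu_t|>1/8)\le2^{m/2}e^{-100m/64}\le e^{-m}.$$

By (13) and Lemma C.3, some deterministic protocol with at most $B$ bits has $\mathbb P(h_t\in\mathcal L_t)\ge0.98$ for every $t$. Let $\Pi$ be its transcript, and let $\mathcal W$ consist of all sets and tables.

**Step 1: finding an answer narrows down its key.** Fix $t$. All members of team 2 have the same data, so we treat them as one player. Apply Lemma B.3 to $Y_t$, with $a=\mu_t$ and $h=h_t$.

Under $\mathbb P'$, the pair $(S^1_t,S^2_t)$ is independent of all other data. Two players who hold these sets can draw the rest from shared randomness and simulate the two teams. Lemma B.2 therefore gives

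$$\mathbb P'(h_t\in\mathcal L_t)\le0.1.$$

Put $B_1=B+\ln(10V)$. On events determined by $(\omega,\Pi)$, Lemma B.3 gives $\mathbb P\le V\mathbb P'$. Hence $\mathbb P(\Xi>B_1)\le0.1$.

If $\Xi\le B_1$, let

$$\mathcal H_t=\{\mu\in\mathcal C:\max_v\nu_\mu(v)>2/V\},$$

and otherwise let $\mathcal H_t$ be empty. This set is determined by $(\Pi,\mathcal W)$.

We have $\mathrm{KL}(\nu\,\|\,\mathrm{unif})=\frac1V\sum_vf(V\nu(v))$, where $f(x)=x\ln x-x+1$ is nonnegative and exceeds $1/3$ for $x\ge2$. Each element of $\mathcal H_t$ thus contributes at least $1/(3V)$ to $\Xi$. So $|\mathcal H_t|\le3VB_1$.

When $\Xi\le B_1$ and $\mu_t\notin\mathcal H_t$, the likelihood ratio in Lemma B.3 is at most $2$. Therefore

$$0.98\le\mathbb P(h_t\in\mathcal L_t)\le0.1+\mathbb P(\mu_t\in\mathcal H_t)+2\cdot0.1.$$

In particular, $\mathbb P(\mu_t\in\mathcal H_t)\ge1/2$. Conditioning on whether this event occurs gives

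$$\mathsf H(\mu_t\mid\Pi,\mathcal W)\le\ln2+\ln(3VB_1)+\tfrac12\ln|\mathcal C|.\tag{14}$$

**Step 2: narrowing down the keys is expensive.** Let $\boldsymbol\mu=(\mu_1,\dots,\mu_T)$. Given the sets, the keys and tables have joint entropy $T(\ln|\mathcal C|+(|\mathcal C|-1)\ln V)$. The tables alone have entropy at most $T|\mathcal C|\ln V$. Hence

$$\mathsf H(\boldsymbol\mu\mid\mathcal W)\ge T(\ln|\mathcal C|-\ln V).$$

Together with (13) and (14), this yields

$$\mathsf I(\boldsymbol\mu;\Pi\mid\mathcal W)\ge T\Big(\tfrac12\ln|\mathcal C|-\ln(6V^2B_1)\Big)\ge\frac{Tm}{32}.$$

Once $\mathcal W$ is fixed, the only remaining inputs are the noisy copies of $\boldsymbol\mu$. Lemma B.4 allows any law for $\boldsymbol\mu$, so it applies conditionally. With $D=Tm$ and $\kappa=1/8$, it gives

$$\mathsf I(\boldsymbol\mu;\Pi\mid\mathcal W)\le\frac{Tm}{64}+2^{12}b^2B.$$

Thus $B\ge2^{-18}Tm/b^2\ge c\,d\sqrt{N_\epsilon}/\epsilon$. ∎

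### D.2 Proof of Theorem 6.5

**Parameters.** Use pointer guides with $T=\lfloor c_*/\epsilon\rfloor$. Let $B=\lfloor e^{c\epsilon d}\rfloor$, and set

$$V=3\lceil C(B+T)^{10}\rceil,\qquad\eta=\frac1{16T},\qquad B_1=B+\ln\frac1\eta,\qquad B_2=C_0(B+\ln V),\qquad s=\frac{\eta^2}{B_2}.$$

For a large enough constant in $V$,

$$\frac{B_1B_2}{s^2V}\le\eta,\qquad\frac{L_0B_2}V\le\frac14.\tag{15}$$

Also $k=O(c\epsilon d+\ln(1/\epsilon))$. So $3Tk\le d$ when $c$ is small and the constant in the hypothesis on $d$ is large.

Suppose that an $\epsilon$-accurate algorithm uses at most $B$ bits and that $2R\le T-1$. Treat each team as one player. Split each round into a message from team 1 followed by a message from team 2, and pad with empty messages at the end. Message $j$ then comes from the holder of $Y_j$. Let $\Pi_j$ denote the first $j$ messages.

**Hybrid distributions.** For $0\le j\le T$, define $\mathbb P_j$ as follows. The crossing pairs are independent. The tables are uniform subject to $Y_t(h_{t-1})=h_t$ for all $t\le j$.

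Under $\mathbb P_T$ the data are valid. Lemma C.3 gives a deterministic protocol with

$$\mathbb P_T(h_T\in\mathcal L_T)\ge0.99.\tag{16}$$

Under $\mathbb P_{j-1}$, the pair $(S^1_j,S^2_j)$ is independent of all other data. Lemma B.2 therefore applies to $h_j$, with all other data treated as shared randomness.

Let $\omega_j$ denote all data except $Y_j$. Let $\Delta_j$ be the total variation distance between the laws of $(\omega_j,\Pi_{j-1})$ under $\mathbb P_j$ and $\mathbb P_{j-1}$. Then $\Delta_1=0$. We show that

$$\Delta_j\le\Delta_{j-1}+4\eta\qquad(j\ge2).\tag{17}$$

Apply Lemma B.3 to $Y_j$ and $\Pi_{j-1}$. It gives

$$\Delta_j=\mathbb E_{j-1}\big(1-V\nu_{h_{j-1}}(h_j)\big)_+,\qquad\mathbb P_{j-1}(\Xi>B_1)\le\eta.$$

If $\Xi\le B_1$, let $\mathcal H$ be the set of $v$ for which $\nu_v$ is more than $s$ from uniform in total variation. Otherwise let $\mathcal H$ be empty. Pinsker's inequality gives $|\mathcal H|\le B_1/s^2$.

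The holder of $Y_j$ does not send message $j-1$ and does not hold $Y_{j-1}$. So $\mathcal H$ is a function of $(\omega_{j-1},\Pi_{j-2})$, and the holder can compute it. By Lemma B.2 and (15),

$$\mathbb P_{j-1}(h_{j-1}\in\mathcal H)\le\Delta_{j-1}+\mathbb P_{j-2}(h_{j-1}\in\mathcal H)\le\Delta_{j-1}+\eta.$$

If $\Xi\le B_1$ and $h_{j-1}\notin\mathcal H$, let

$$\mathcal U=\{v:V\nu_{h_{j-1}}(v)<1-\eta\},$$

and otherwise let $\mathcal U$ be empty. Each element of $\mathcal U$ contributes more than $\eta/V$ to a total variation distance of at most $s$. So $|\mathcal U|\le sV/\eta$.

When the data outside pair $j$ are shared, the holder knows $h_{j-1}$ and can compute $\mathcal U$. Lemma B.2 gives

$$\mathbb P_{j-1}(h_j\in\mathcal U)\le B_2s/\eta=\eta.$$

Outside the three events $\Xi>B_1$, $h_{j-1}\in\mathcal H$ and $h_j\in\mathcal U$, the integrand defining $\Delta_j$ is at most $\eta$. It is always at most $1$. This proves (17).

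**Conclusion.** We obtain $\Delta_T\le4T\eta=1/4$. The list $\mathcal L_T$ is determined by $\Pi_{T-1}$. By Lemma B.2 and (15),

$$\mathbb P_T(h_T\in\mathcal L_T)\le\Delta_T+\mathbb P_{T-1}(h_T\in\mathcal L_T)\le1/2.$$

This contradicts (16). Hence $R\ge T/2\ge c/\epsilon$. ∎

## Appendix E: Analysis of Algorithm 1

Here constants may depend on $G,M,H,R_{\max}$. Assumption 6.1 gives, surely,

$$\|g_i\|\le H^2GR_{\max},\qquad\|\Lambda_i(\theta,\theta')\|\le L\|\theta-\theta'\|,\qquad L=H^2R_{\max}(HG^2+M).$$

In particular, every $J_i$ is $L$-smooth. The parameters satisfy $p_0\le p\le2p_0$ and $n\le q^2\le4n$. Write $\mathcal E_r=u_r-\nabla J(\theta_r)$.

**Lemma E.1.** *For every $r$, $\mathbb E\|\mathcal E_r\|^2=O(p^{-2})$.*

*Proof.* First let $q\mid r$. The error has three parts.

*Choice of committee.* This part vanishes if $n=N$. Otherwise $n=p^2$ and $q=p$, so the committee is drawn afresh after $\theta_r$ is determined. Its contribution has mean square $O(1/n)=O(p^{-2})$.

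*Trajectory noise.* The quantity $\frac1n\sum_i(v_i-\nabla J_i(\theta_r))$ is a sum of martingale differences over agents and updates. For each agent, rule 1 contributes variance $O(\ell^{-2})$. Since $\|\theta_r-\theta_{r-q}\|\le1/\ell$, each of the fewer than $\ell$ later uses of rule 2 contributes $O(\ell^{-3})$. The mean square is therefore $O(1/(n\ell^2))=O(p^{-2})$.

*Rounding.* The difference $\hat v_i-v_i$ is the error of the latest rounding alone. These errors are conditionally independent and centered, with norm at most $1/\ell$. Their average has mean square at most $1/(n\ell^2)=O(p^{-2})$.

Between consecutive multiples of $q$, rule 3 adds fewer than $q$ martingale differences to the error. Each has mean square $O(1/(qp^2))$. This proves the bound for all $r$. ∎

### E.1 Proof of Theorem 6.6

**Accuracy.** Smoothness gives

$$J(\theta_{r+1})\ge J(\theta_r)+\frac{\|u_r\|-\|\mathcal E_r\|}p-\frac L{2p^2}.$$

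Sum over $r$, using $0\le J\le HR_{\max}$ and $R=2p^2$:

$$\frac1R\sum_r\|u_r\|\le\frac{HR_{\max}+L}{2p}+\frac1R\sum_r\|\mathcal E_r\|.$$

By the choice of $\hat r$, the norm $\|u_{\hat r}\|$ is at most twice the left side. Also, $\mathbb E\|\mathcal E_{\hat r}\|^2\le\frac2R\sum_r\mathbb E\|\mathcal E_r\|^2$. Lemma E.1 and Jensen's inequality now give

$$\mathbb E\|\nabla J(\theta_{\hat r})\|^2\le2\mathbb E\|u_{\hat r}\|^2+2\mathbb E\|\mathcal E_{\hat r}\|^2=O(p^{-2}).$$

This is at most $\epsilon$ for a suitable $p_0=\Theta(\epsilon^{-1/2})$.

**Cost.** By (2), an upload takes $O(d\ell)$ bits under rule 1. It takes $O(d)$ bits under rule 2, since the rounded vector has norm at most $(L+1)/\ell$. It also takes $O(d)$ bits under rule 3.

A cycle of $p$ rounds therefore uses $O(nd\ell+pqd)=O(dpq)$ bits and at most $2n\ell^2+pq\le3p^2$ trajectories. There are $2p$ cycles, so

$$B=O(dp^2q)=O(d\sqrt{N_\epsilon}/\epsilon),\qquad R=2p^2=O(1/\epsilon).$$

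The total number of trajectories is at most $6p^3=O(\epsilon^{-3/2})$. Agents are selected symmetrically, so each samples a $1/N$ fraction of them in expectation. ∎
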